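\documentclass[11pt,a4paper]{article}
\usepackage[scale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\epsilon}{\varepsilon}

\title{The cost of eliminating losses in a stochastic game\\
on a long-range random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the game of De Santis and Marinelli, agents on $\Z^2$ choose between
two actions without knowing who their friends and enemies are. We take
symmetric independent couplings, each sign occurring at every distance
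with a probability bounded above and below by inverse powers. We show
that if all agents follow the same strategy and eventually stop losing,
then almost surely every limiting configuration is Pareto dominated.
This holds for every strategy that defines a unique dynamics, even if
the agents share all their observations. For these couplings it proves
a conjecture that De Santis and Marinelli made about their own
strategy. If all but a small fixed fraction of the agents stop losing
by time $T$, the energy per site remains at least $e^{-C(1+T)}$ above
its minimum. This is sharp, up to the value of $C$, when agents observe
their local fields. When they observe only the signs of the fields, we
achieve a gap of $e^{-cT^{2/3}}$. With sign feedback and distinct
strategies, on the other hand, agents who stop losing can reach an exact
ground state with probability arbitrarily close to one, though not with
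probability one.
\end{abstract}

\section{Introduction}
This paper is about the collective price of an individual goal in the
game introduced by E.~De Santis and C.~Marinelli \cite{DM}. We first
describe the question and the answer informally. The precise statements
are Theorems \ref{thm:main}, \ref{thm:upper} and \ref{thm:distinct}.

An agent sits at each site of $\Z^2$. He is linked to his lattice
neighbors and to a few more agents, who may be arbitrarily far away.
Each link is friendly or hostile, and he knows neither his links nor
their signs. At the rings of a Poisson clock he chooses a spin, and he
loses if it is opposite to his local field. In \cite{DM} a strategy is
constructed with which an agent loses only finitely many times, and it
is conjectured, at the end of section 3, that the resulting equilibrium
is not Pareto optimal.

That strategy makes no attempt at efficiency. The rules of the game
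would allow the agents to experiment for as long as they wish, to tell
each other what they have found, and to agree on a good configuration.
We therefore ask: \emph{is there any common strategy that eliminates
losses and leads to an efficient outcome?}

We work with symmetric independent couplings for which both signs are
possible at every distance, with algebraic decay, and with strategies
that determine a unique dynamics. The answer is then no. If identical
agents stop losing, there is almost surely a fixed finite set of agents
who could, at every late time, make ten of their number strictly better
off without affecting anybody else (Theorem \ref{thm:main}). This
remains true if each agent sees all past spins and payoffs of the whole
lattice. The conjecture of \cite{DM}, for these couplings, is a special
case.

The inefficiency can be measured. If all but a small fixed fraction of
the agents have stopped losing by time $T$, the energy per site stays
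at least $e^{-C(1+T)}$ above its minimum, whatever the remaining agents
do afterwards. Theorem \ref{thm:upper} gives a common local strategy
with gap $e^{-cT}$ if agents observe the values of their local fields,
and $e^{-cT^{2/3}}$ if they observe only the signs, as in \cite{DM}.
Thus the minimum can be approached but not attained. Finally, it
matters that the agents are identical. With distinct local strategies
and sign feedback, the probability of reaching an exact ground state
can be raised from zero to $1-\epsilon$, but not to one (Theorem
\ref{thm:distinct}).

The mechanism behind Theorem \ref{thm:main} is the following. Once
losses have ended, a positive density of agents can never move again.
Each of them has had a finite history, so there are pairs whose
histories are almost equal. Between such pairs one can insert links
whose effects cancel every time that anybody collects a payoff. The
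entire play is then the same with and without these links, and nobody
takes advantage of them.

Let us compare this with earlier work. On the physical side,
O.~H\"aggstr\"om \cite{Hag} proved that zero-temperature dynamics on
sparse random graphs misses the minimum of the energy, and this is the
approach to the conjecture suggested in \cite{DM}. C.~M.~Newman and
D.~L.~Stein \cite{NS} study the metastable states reached by such
dynamics in disordered lattice models. J.~Garnier-Brun, M.~Benzaquen
and J.-P.~Bouchaud \cite{GBB} find, by analytical and numerical
arguments, that reinforcement learning is collectively suboptimal in a
Sherrington--Kirkpatrick game. These works concern particular dynamics.
Our lower bound allows unlimited memory, communication and computation,
and it holds however rare enemies and long links are. We know of no
earlier result of this kind for the model.

On the side of game theory, B.~Pradelski and H.~P.~Young \cite{PY} give
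a payoff-based rule that selects a welfare-maximizing pure equilibrium
in generic finite games that have one. Their agents never stop
experimenting. That an agent who does stop may settle on the wrong
action goes back to M.~Rothschild \cite{Rot}, and T.~L.~Lai and
H.~Robbins \cite{LR} quantify the need to experiment by a change of
measure. A regret bound of that type for an unknown finite network is
due to A.~Gleich, E.~Laber and A.~Volfovsky \cite{GLV}. P.~Battigalli,
F.~Panebianco and P.~Pin \cite{BPP} study network games in which false
beliefs survive because feedback never contradicts them. We share with
this literature the idea of comparing environments that the learners
cannot tell apart. Here, however, payoffs are noiseless, and a finite
population could identify its network exactly in finite time (Lemma
\ref{lem:identify}). The obstruction appears only in an infinite
population.

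We use several standard tools: local modifications of the graph, as in
R.~Burton and M.~Keane \cite{BK}; the halving algorithm, see
N.~Littlestone \cite{Lit}; the random partitions of G.~Calinescu,
H.~Karloff and Y.~Rabani \cite{CKR}; communication through actions, as
in multiplayer bandits \cite{BP}; and the energy argument for fixation
of S.~Nanda, C.~M.~Newman and D.~L.~Stein \cite{NNS}, also used in
\cite{DM}.

Section \ref{sec:model} sets up the model. Section \ref{sec:lower}
proves the inefficiency theorem, section \ref{sec:upper} constructs
nearly efficient common strategies, and section \ref{sec:distinct}
treats distinct strategies.

\section{Model and problem formulation}\label{sec:model}
We write $O$ for the origin of $\Z^2$, $|v|$ for the $\ell^1$ norm,
$\Lambda_r=[-r,r]^2\cap\Z^2$ and $\Lambda_r(x)=x+\Lambda_r$. The
couplings $j(x,y)=j(y,x)\in\{-1,0,1\}$ are independent over unordered
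pairs of distinct sites, with
\[
\P(j(x,y)=\pm1)=p_\pm(y-x),\qquad p=p_++p_-,
\]
and $j(x,x)=0$. Agents $x$ and $y$ are friends if $j(x,y)=1$, enemies
if $j(x,y)=-1$, and linked in both cases. The letters $c,C$ denote
positive constants that depend only on the law of $j$ and may change
from line to line.

\smallskip\noindent
\textbf{Standing assumption.} One has $p(v)=1$ for $|v|=1$ and $p(v)<1$
for $|v|>1$. Moreover, for some $\beta\geq9$,
\begin{equation}\label{eq:decay}
c|v|^{-\beta}\leq p_\pm(v)\leq C|v|^{-9}\qquad(v\neq O).
\end{equation}
The upper bound is the one assumed in \cite{DM}. It implies that the
degree $D_x$ of $x$ is almost surely finite.

For $\eta\in\{-1,1\}^{\Z^2}$, the \emph{field}, \emph{score} and
\emph{reward} of $x$ are
\[
f_x(\eta)=\sum_y j(x,y)\eta(y),\qquad
\tilde h_x(\eta)=\eta(x)f_x(\eta),\qquad
h_x(\eta)=\sgn\tilde h_x(\eta),
\]
with $\sgn0=0$. We call $\eta$ \emph{Pareto dominated} if some change
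of finitely many spins lowers no score and raises some reward. Such a
change is a Pareto improvement whether agents care about rewards or
about scores. We call $\eta$ a \emph{ground state} if no change of
finitely many spins has a positive total effect on the scores. Ground
states exist by compactness. They are not Pareto dominated, and all
their scores are nonnegative.

Each agent has a uniform initial spin, a Poisson clock of rate one, and
a supply of random numbers. These are all independent, and independent
of $j$; we denote their collection by $\omega$. At each ring $t$ of his
clock, $x$ chooses his spin $\sigma_t(x)$, which he keeps until the
next ring, and obtains the score $\tilde h_x(\sigma_t)$. He
\emph{loses} if it is negative. Let $T_x$ be the supremum of the times
at which he loses, with $\sup\emptyset=0$. Losses are \emph{eliminated}
if $T_x<\infty$ almost surely for every $x$. The play \emph{fixates} if
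every spin changes finitely many times. The energy per site and its
minimum are
\[
e(t)=-\E\tilde h_O(\sigma_t),\qquad e_*=\inf\,-\E\tilde h_O(\eta),
\]
where the infimum is over random configurations $\eta$ such that the
joint law of $(j,\eta)$ is translation invariant.

A \emph{profile} assigns a decision rule to each agent. For negative
results we allow very general rules: the decision at time $t$ may be
any measurable function of $t$, of $\omega$, of all spins before $t$,
and of all scores obtained by all agents at their rings before $t$.
Only $j$ is hidden. The profile is \emph{well posed} if for almost
every $(j,\omega)$ exactly one trajectory obeys all the rules, and it
depends measurably on $(j,\omega)$. It is \emph{homogeneous} if the
rules are translates of one another. For a well-posed homogeneous
profile the map $(j,\omega)\mapsto\sigma$ commutes with translations.

For positive results we use the much smaller class considered in
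\cite{DM}. A strategy of $x$ is \emph{admissible} if it uses only the
time, his own rings, random numbers and past rewards, and the
trajectory of the spins in a ball around $x$ whose radius is
nondecreasing and eventually constant. It is \emph{admissible with
scores} if it may also use his own past scores.

The problem is to decide whether a profile that eliminates losses can
avoid Pareto dominated outcomes, and how close it can bring $e(t)$ to
$e_*$.

We shall need a criterion for well-posedness. A \emph{row} is a
finitely supported function $w:\Z^2\setminus\{O\}\to\{-1,0,1\}$, and
the row of $x$ is $w_x=j(x,x+\cdot)$. Put
\[
\ell(w)=\sum_{v\in\supp w}\log(3|v|),\qquad W_k=\{w:\ell(w)\leq k\}.
\]
The support of $w$ has at most $\ell(w)$ points, all within distance
$e^{\ell(w)}$ of $O$. Since $\sum_{v\ne O}|v|^{-3}<\infty$,
\[
\sum_w e^{-3\ell(w)}=\prod_v\big(1+2(3|v|)^{-3}\big)<\infty,\qquad
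\E e^{6\ell(w_O)}\leq\prod_v\big(1+p(v)(3|v|)^6\big)<\infty.
\]
Therefore
\begin{equation}\label{eq:rows}
|W_k|\leq Ce^{3k},\qquad \P(w_x\notin W_k)\leq Ce^{-6k}.
\end{equation}

\begin{lemma}\label{lem:posed}
Suppose that all strategies are admissible, possibly with scores, and
that for some constant $r\geq1$ no agent $x$ ever looks beyond distance
$r_x=re^{\ell(w_x)}$, whatever the others do. Then the profile is well
posed.
\end{lemma}
\begin{proof}
Given $w_x$ and $\omega$, a decision of $x$ is determined by the
earlier decisions within distance $r_x$. It suffices to show that,
tracing these dependencies back from a ring $t$ of $x_0$, we meet
finitely many sites. Every decision is then fixed by a finite
recursion.

After erasing loops, each site that we meet is the end of a sequence of
distinct sites $x_0,\dots,x_n$ such that $|x_{i+1}-x_i|\leq r_{x_i}$
and $x_1,\dots,x_n$ ring at decreasing times before $t$. We may take
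$t$ to be a fixed integer. Links are independent and each contributes
to at most two rows, so
$\E\prod_{i<n}e^{3\ell(w_{x_i})}\leq(\E e^{6\ell(w_O)})^n$. By Markov's
inequality, a given sequence qualifies with probability at most
\[
\frac{t^n}{n!}\prod_{i<n}Cr^3|x_{i+1}-x_i|^{-3}.
\]
The sum over all sequences and all $n$ is finite.
\end{proof}

\section{Inefficiency of homogeneous profiles}\label{sec:lower}
Our main result only requires that most agents stop losing.

\begin{thm}\label{thm:main}
Under the standing assumption there are constants $\delta,m,C>0$,
depending only on the law of $j$, with the following property. Suppose
that a well-posed homogeneous profile satisfies $\P(T_O>T)\leq\delta$
for some $T\geq0$. Then:
\begin{enumerate}
\item[(i)] Almost surely there is a finite set $B$ such that, for every
$t\geq T+m$, a change of $\sigma_t$ inside $B$ raises the scores of ten
agents from $0$ to $8$ and leaves all other scores unchanged. In
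particular, every limit point of $\sigma_t$ as $t\to\infty$ is Pareto
dominated.
\item[(ii)] For every $t\geq T+m$ one has
$e(t)-e_*\geq e^{-C(1+T)}$.
\end{enumerate}
\end{thm}

If losses are eliminated, the hypothesis holds for large $T$. The
strategy of \cite[section 3]{DM} eliminates losses
\cite[Theorem 1]{DM}, and an agent who uses it never looks beyond his
longest link. Lemma \ref{lem:posed} therefore gives the following.

\begin{cor}
Under the standing assumption, if all agents use the strategy of
De Santis and Marinelli, then almost surely every limit point of the
play is Pareto dominated, and $\liminf_{t\to\infty}e(t)>e_*$.
\end{cor}

We prepare the proof with three lemmas. The first two concern a finite
pattern of couplings in which agents who do not lose are forced to
stop moving.

Let $A=[-50,49]^2\cap\Z^2$, $z_1=(-20,0)$ and $z_2=(20,0)$. For $i=1,2$
let $K_i=\Lambda_{10}(z_i)\setminus\{z_i\}$, and let $N_i$ be the set
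of the four lattice neighbors of $z_i$. Let $K_0$ be the rest of $A$,
so that $A$ is the disjoint union of $K_0,K_1,K_2$ and $\{z_1,z_2\}$.
We say that there is a \emph{trap} at $O$ if the links with an endpoint
in $A$ are exactly the following.
\begin{enumerate}
\item[(a)] Any two sites in the same $K_i$, $i=0,1,2$, are friends.
\item[(b)] The site $z_1$ is a friend of all of $N_1\cup N_2$. The site
$z_2$ is a friend of all of $N_1$ and an enemy of all of $N_2$.
\item[(c)] Whenever $q\in K_1\cup K_2$ and $q+u\in K_0$ with $|u|=1$,
the pairs $\{q,q+u\}$ and $\{q-u,q+2u\}$ are friends, and the pairs
$\{q,q+2u\}$ and $\{q-u,q+u\}$ are enemies.
\item[(d)] The lattice edges leaving $A$ join friends.
\end{enumerate}
Traps at $v\in100\Z^2$ are defined by translation. The list assigns a
sign to every lattice edge that meets $A$, and the requirements for
different $v$ are compatible. By the standing assumption, any finite
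family of traps is present with positive probability.

Call a site of $K_i$ \emph{inner} if all its links stay in $K_i$. Each
of $K_1,K_2$ has $440$ sites, of which $284$ are inner, and $K_0$ has
$9118$ sites, of which $8386$ are inner. Thus each $|K_i|$ is even, and
the inner sites outnumber the others by at least $128$. No site has
more than four links leaving its $K_i$.

Suppose that the spins on each $K_i$ have a common value $a_i$. The
links in (c) then contribute zero to every field, and the fields at
$z_1$ and $z_2$ are $4(a_1+a_2)$ and $4(a_1-a_2)$. One of these two
sites has field $8a_1$, and we call it the \emph{anchor}. The other has
field $0$, and we call it \emph{idle}. The trap is \emph{settled} if
the spins are constant on each $K_i$ and the anchor has spin $a_1$. It
is \emph{frozen from time $S$} if it is settled at all times $t\geq S$,
with the same $a_0,a_1,a_2$. The idle spin may keep changing.

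A \emph{sweep} of $A$ is a unit time interval in which each site of $A$
rings exactly once, the inner sites first, then the other sites of the
$K_i$, and $z_1,z_2$ last. Disjoint unit intervals are sweeps
independently, with a fixed positive probability.

\begin{lemma}\label{lem:freeze}
If no agent of a trap loses after time $T$, and the trap has a sweep in
$(T,S]$, then it is frozen from time $S$.
\end{lemma}
\begin{proof}
Fix $i$ and let $M$ be the sum of the spins on $K_i$, an even number.
An inner site $q$ has the odd field $M-\sigma(q)$, and when he rings he
must adopt its sign. After this decision $M$ is nonzero and has the
sign of $\sigma(q)$. If $M$ was nonzero before, its sign has not
changed. Hence, after the first part of the sweep, the inner sites have
a common spin $a_i$, and $a_iM\geq128$.

From then on $a_if_q\geq a_iM-5>0$ for all $q\in K_i$, so every
decision in $K_i$ is $a_i$. After the second part of the sweep all
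spins on $K_i$ equal $a_i$ forever. The anchor then has field $8a_1$
and must choose $a_1$ at each of his rings.
\end{proof}

\begin{lemma}\label{lem:moves}
Consider a settled trap and a sign $s$. Each of the following can be
achieved by changing spins only in $K_1\cup K_2\cup\{z_1,z_2\}$.
\begin{enumerate}
\item[(i)] The spins on $K_1$ become $s$, and no score changes.
\item[(ii)] The former anchor gets spin $s$ and score $0$, the formerly
idle agent gets score $8$, and no other score changes.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b$ be the idle spin. The links in (b) contribute $1+a_1b$ to the
score of each site of $N_1$, and $1-a_1b$ to that of each site of
$N_2$, both when $a_2=a_1$ and when $a_2=-a_1$. Thus, in a settled
trap, all scores other than those of $z_1,z_2$ depend on $(a_1,a_2,b)$
only through $a_1b$. For (i), pass to the settled state with parameters
$\pm(a_1,a_2,b)$. For (ii), pass to the one with parameters
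$\pm(a_1,-a_2,b)$, in which $z_1$ and $z_2$ have exchanged roles. In
both cases one of the two signs gives the required spin.
\end{proof}

Next we find pairs of anchors that other anchors cannot tell apart.
Comparing their histories on a uniform time grid would give a weaker
bound than $e^{-C(1+T)}$, so we use a partition adapted to the rings.

\begin{lemma}\label{lem:twins}
There are constants $\delta,m,\kappa,C>0$ with the following property.
Suppose that a well-posed homogeneous profile satisfies
$\P(T_O>T)\leq\delta$, and put $S=T+m$. Then, for some deterministic
integer $R\leq e^{C(1+T)}$, with probability at least $\kappa/2$ the
box $\Lambda_R$ contains ten distinct traps, frozen from time $S$,
whose anchors $x_1^\pm,\dots,x_5^\pm$ satisfy
\begin{equation}\label{eq:twins}
\sigma_t(x_k^+)=\sigma_t(x_k^-)\quad
\text{if $t\geq S$, or if $t$ is a ring of $x_i^+$ or $x_i^-$ with
$i\neq k$.}
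\end{equation}
\end{lemma}
\begin{proof}
Put $v_i=(100i,0)$ for $1\leq i\leq5$, and let $\kappa>0$ be the
probability that there are traps at all five points. We discard four
events, each of probability at most $\kappa/8$.

The first is that some agent in one of the squares $A+v_i$ loses after
time $T$. For this we take $\delta=\kappa/(4\cdot10^5)$. The second is
that one of the five squares has no sweep in $(T,S]$. For this we take
a large integer $m$, which does not depend on $T$.

Call a partition of $(0,S]$ \emph{dyadic} if it is obtained by
successively halving intervals, all intervals being closed on the
right. Let $\mathcal P$ be the coarsest dyadic partition in which each
interval contains at most one of the rings of the ten sites $v_i+z_1$,
$v_i+z_2$. These rings form a Poisson process with total mean
$\lambda=10S$. An interval is halved exactly when it contains at least
two of them, so
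\[
\E|\mathcal P|\leq1+\sum_{k\geq0}2^k
\min\{1,\tfrac12\lambda^24^{-k}\}\leq1+3\lambda\leq31S.
\]
The third event is $|\mathcal P|>L$, where
$L=\lceil248S/\kappa\rceil$.

For the fourth, consider a trap frozen from time $S$. Its \emph{record}
on a dyadic partition lists, for each interval, whether the anchor
rings in it and what his spin is at its right endpoint. There are at
most $4^{l-1}$ dyadic partitions with $l$ intervals, as they correspond
to binary trees with $l$ leaves. So the number of pairs formed by a
dyadic partition with at most $L$ intervals and a record on it is at
most $\sum_{l\leq L}4^{l-1}4^l\leq16^L$.

Let $n=\lceil4^L\sqrt{40/\kappa}\,\rceil$. Call $v\in100\Z^2$
\emph{lonely} if it carries a trap frozen from time $S$ whose record,
on some dyadic partition with at most $L$ intervals, is shared by no
other such trap at a point of $\Lambda_{100n}(v)$. Two lonely points of
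$100\{0,\dots,n-1\}^2$ cannot have the same partition and record as
witness. Hence this set contains at most $16^L$ lonely points. By
homogeneity,
\begin{equation}\label{eq:lonely}
\P(v\text{ is lonely})\leq16^L/n^2\leq\kappa/40.
\end{equation}
The fourth event is that some $v_i$ is lonely.

With probability at least $\kappa/2$, the five traps are present and
none of the four events occurs. By Lemma \ref{lem:freeze} the traps are
then frozen from time $S$. For each $i$ there is another such trap, at
a point $v_i'\in\Lambda_{100n}(v_i)$, with the same record on
$\mathcal P$. Let $x_i^+$ and $x_i^-$ be the anchors at $v_i$ and
$v_i'$. Let $U_i$ be the union of the intervals of $\mathcal P$ in
which $x_i^+$ rings. These are also the intervals in which $x_i^-$
rings.

The sets $U_i$ are disjoint by the choice of $\mathcal P$, and nonempty
because of the sweeps. So the five records are different and the ten
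traps are distinct. On an interval of $\mathcal P$ outside $U_k$, the
spins of $x_k^+$ and $x_k^-$ are constant, and they agree because the
records do. They also agree at time $S$, hence at all later times.
Every ring of $x_i^\pm$ lies in $U_i\cup(S,\infty)$, which proves
\eqref{eq:twins}. We may take $R=100n+600$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The anchors in Lemma \ref{lem:twins} have at most $|\Lambda_R|^{10}$
possible positions. We can therefore fix deterministic sites $x_i^\pm$
for which its conclusion holds on an event $G$ with
$\P(G)\geq\frac\kappa2|\Lambda_R|^{-10}$. Let $B$ be the union of their
ten squares. On $G$ no two of the anchors are linked. Define
$\Phi(j,\omega)=(j',\omega)$ on $G$ by adding the forty links
\[
j'(x_i^s,x_k^{s'})=ss'\qquad(i\neq k,\quad s,s'\in\{-1,1\}).
\]
By independence of the couplings, $\Phi$ multiplies the probability of
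every subset of $G$ by the same constant, a product of forty ratios
$p_\pm(v)/(1-p(v))$ with $|v|\leq4R$. Hence $G'=\Phi(G)$ satisfies
\begin{equation}\label{eq:G}
\P(G')\geq\frac\kappa2|\Lambda_R|^{-10}
\big(c(4R)^{-\beta}\big)^{40}\geq e^{-C(1+T)}.
\end{equation}
For the same reason, after removing a null set from $G$, the play is
unique at every point of $G$ and of $G'$.

Let $\sigma$ be the play at $(j,\omega)\in G$. Along this trajectory
the new links add
\[
s\sum_{k\neq i}\big(\sigma_t(x_k^+)-\sigma_t(x_k^-)\big)
\]
to the field of $x_i^s$, and nothing to any other field. By
\eqref{eq:twins} this sum vanishes at every ring of $x_i^s$. Thus all
scores obtained at rings are the same for $j$ and for $j'$. It follows
that $\sigma$ obeys all the decision rules at $(j',\omega)$ too, and by
uniqueness it is the play there.

Now take $t\geq S$ and compute scores with $j'$. By \eqref{eq:twins}
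the new links contribute nothing, so the anchors have score $8$ and the
idle agents have score $0$. Apply Lemma \ref{lem:moves}(ii) in each of
the ten traps, giving spin $s$ to $x_i^s$. The old links of $x_i^s$ now
contribute $0$ to his score, and each of his eight new links
contributes $1$. His score is therefore still $8$. The ten formerly
idle agents have score $8$, and no other score has changed.

This is the property in (i), on the event $G'$. The law of
$(j,\omega)$ is ergodic under translations, so almost surely some
translate of $G'$ occurs. A limit point of the play agrees with some
$\sigma_t$, $t\geq S$, on the finite set of sites within two links of
$B$, and so it admits the same improvement. This proves (i).

For (ii), tile $\Z^2$ by translates of $\Lambda_R$, with an independent
uniform shift. Improve $\sigma_t$ as above in every tile in which the
corresponding translate of $G'$ occurs. The sites whose spins are
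changed have no links leaving their tile, so the improvements do not
interfere. The result $\eta$ is jointly translation invariant with $j$,
and
\[
e_*\leq-\E\tilde h_O(\eta)=e(t)-80\,\P(G')/|\Lambda_R|.
\]
Together with \eqref{eq:G} this proves (ii).
\end{proof}

\begin{rmk}
The algebraic bounds \eqref{eq:decay} were used in this proof only for
the size of the gap. If they are replaced by $p_\pm(v)>0$ for all
$v\neq O$ and $\sum_vp(v)<\infty$, the same argument gives (i) and
$\inf_{t\geq T+m}e(t)>e_*$. We have made no attempt to obtain
reasonable constants.
\end{rmk}

\section{Admissible strategies with a small energy gap}\label{sec:upper}
We now show that local strategies come close to the bound of Theorem
\ref{thm:main}.

\begin{thm}\label{thm:upper}
Under the standing assumption, for every sufficiently large $T$ there
is an admissible strategy with which an agent loses finitely many
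times, whatever the others do, and which has the following properties.
When all agents adopt it, the profile is well posed, the play fixates
almost surely, and
\[
\P(T_O>T)\leq e^{-cT^{2/3}},\qquad
\sup_{t\geq T}e(t)-e_*\leq e^{-cT^{2/3}}.
\]
For strategies that are admissible with scores, the same holds with
$e^{-cT}$ in both bounds.
\end{thm}

The agents will learn their rows, announce them, optimize in large
cells, and then correct their remaining errors. We begin with learning.
An agent \emph{tosses coins} if he chooses a fresh uniform spin at each
ring. For agent $x$, a row $w$ \emph{predicts} the field
$\sum_vw(v)\sigma(x+v)$. At each ring, his reward reveals the sign of
his true field, and his score reveals its value.

\begin{lemma}\label{lem:identify}
Let $w\neq w'$ be in $W_k$, and suppose that all agents in
$x+(\supp w\cup\supp w')$ toss coins during $(0,s]$. The probability
that the predictions of $w$ and $w'$ have the same sign at all rings of
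$x$ in $(0,s]$ is at most $e^{-c_0s/\sqrt k}$, where $c_0>0$ is an
absolute constant. The probability that they have the same value at all
these rings is at most $e^{-s/6}$.
\end{lemma}
\begin{proof}
Let $\mu$ be the uniform measure on the spins concerned. Let $Z$ be the
set where the two predictions differ, in sign or in value as the case
may be, and put $\gamma=\mu(Z)$. Exchanging the rows and negating both
if necessary, we find $v$ with $w(v)=1$ and $w'(v)\leq0$. Raising the
spin at $x+v$ raises the first prediction and does not raise the
second. For values, this gives $\gamma\geq1/2$. The sign of the first
prediction rises strictly whenever its other terms, of which there are
fewer than $k$, sum to $-1$, $0$ or $1$. So for signs we get
$\gamma\geq c/\sqrt k$, with $c$ absolute.

The spins form a stationary reversible chain, independent of the clock
of $x$, whose generator $\mathcal L$ has spectral gap one. The
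probability that $x$ never rings while the chain is in $Z$ equals
$\langle1,e^{s(\mathcal L-1_Z)}1\rangle_\mu$. For any function $g$ one
has $\gamma\mu(g)^2\leq2\mu(g^21_Z)+2\Var_\mu g$, and hence
\[
\gamma\mu(g^2)\leq3\big(\Var_\mu g+\mu(g^21_Z)\big)
\leq3\langle g,(-\mathcal L+1_Z)g\rangle_\mu.
\]
The probability is therefore at most $e^{-\gamma s/3}$.
\end{proof}

\begin{lemma}\label{lem:announce}
Let $s$ be a positive integer. In a prescribed time interval of length
$3s$, an agent can announce any one of at most $e^{s/8}$ messages to
all who watch his spin. They all decode it correctly outside an event
of probability at most $e^{-s/100}$ that depends only on his clock.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $s/4$ covers a
fraction at most $e^{-s/8}$ of $\{-1,1\}^s$. A greedy choice thus gives
at least $e^{s/8}$ words at mutual distances greater than $s/4$. Divide
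the interval into $s$ slots of length $3$. In the $i$th slot the agent
plays the $i$th letter of his word, and the observers read his spin at
the end of the slot. The nearest code word is the right one unless he
fails to ring in more than $s/8$ slots. This has probability at most
$\exp(-2s(1/8-e^{-3})^2)\leq e^{-s/100}$.
\end{proof}

Errors are corrected by a version of the halving algorithm. An agent
who \emph{votes} keeps an integer level $k\geq1$ and a set
$\V\subseteq W_k$ of candidate rows. Whenever $\V$ is empty, he raises
$k$ by one and resets $\V=W_k$. At each ring he takes a most frequent
sign in $\{-1,0,1\}$ among the predictions of the candidates, breaking
ties in a fixed way. He plays this sign if it is nonzero, and otherwise
keeps his spin. He then deletes the candidates that predicted the wrong
sign. The ring is a \emph{mistake} if the sign he took was wrong.

\begin{lemma}\label{lem:vote}
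Suppose that $x$ starts voting at level $k$. Whatever the others do, he
need not look beyond distance $e^{k+1+\ell(w_x)}$, and he makes at most
$C(k+\ell(w_x))^2$ mistakes. He makes none if he starts with
$\V=\{w_x\}$. At a ring that is not a mistake he does not lose, and he
flips only if his score was negative, raising it by at least $2$.
\end{lemma}
\begin{proof}
After a reset at a level at least $\ell(w_x)$, the true row stays in
$\V$ forever. So the level never exceeds $k+1+\ell(w_x)$. A mistake
deletes at least a third of the candidates, so by \eqref{eq:rows} there
are at most $Cl$ mistakes at level $l$. The other assertions follow
directly from the rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $s=\lfloor T/5\rfloor$. Take $k=\lfloor(c_0s/9)^{2/3}\rfloor$ if
only rewards are observed, and $k=\lfloor s/600\rfloor$ if scores are.
For large $T$, the relevant bound of Lemma \ref{lem:identify} is at
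most $e^{-9k}$, and we have $6k\leq s/100$ and $|W_k|\leq e^{s/8}$. Put
$R=\lceil e^k\rceil$. It suffices to prove both estimates with
$Ce^{-k}$ on the right.

Let $\xi_y$ be the time at which $y$ would first flip if he tossed
coins forever. These times are independent and exponential with rate
$1/2$. Let $\zeta(x)$ be the site of $\Lambda_R(x)$ where $\xi$ is
smallest. The cells $Q(x)=\{y:\zeta(y)=\zeta(x)\}$ partition $\Z^2$,
and $Q(x)\subseteq\Lambda_{2R}(x)$.

Agent $x$ watches the ball of radius $6R$ around him, which contains
$\Lambda_{3R}(x)$, and proceeds in four phases.
\begin{enumerate}
\item During $(0,s]$ he tosses coins. Let $\V_x$ be the set of rows of
$W_k$ that agree with all his feedback in this period.
\item During $(s,4s]$ he announces, by Lemma \ref{lem:announce}, the
only element of $\V_x$ if $|\V_x|=1$, and the zero row otherwise.
\item He determines his cell $Q$ from the flips that he saw in the
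first phase, and decodes the announcements $\hat w_y$, $y\in Q$. He
finds the lexicographically first maximizer of
$\sum_{y\neq y'\in Q}\hat w_y(y'-y)\eta(y)\eta(y')$, and plays its
value at $x$ during $(4s,5s]$. If he cannot determine his cell, he
keeps his spin.
\item After time $5s$ he votes, starting from level $k$ and the set
$\V_x$, and enlarges his ball when the level requires it.
\end{enumerate}
By Lemma \ref{lem:vote} this strategy is admissible (with scores, in
the second case) and incurs finitely many losses against any opponents.
By Lemma \ref{lem:posed}, with $r=6R$, the homogeneous profile is well
posed. By \eqref{eq:rows} and Lemma \ref{lem:identify}, applied
conditionally on $j$,
\[
\P(\V_x\neq\{w_x\})\leq Ce^{-6k}+Ce^{3k}e^{-9k}\leq Ce^{-6k}.
\]
An agent with $\V_x=\{w_x\}$ never loses after time $5s$. This gives
the bound on $\P(T_O>T)$.

Let $\eta^*$ be the configuration that the third phase would prescribe
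with the true cells and the true rows. Two sites $x,y$ lie in the same
cell if the smallest $\xi$ in $\Lambda_R(x)\cup\Lambda_R(y)$ belongs to
both boxes. Hence $\P(y\notin Q(x))\leq|x-y|/R$. The cells are
independent of $j$, so
\[
\E\sum_{y\notin Q(O)}|j(O,y)|\leq\frac1R\sum_v|v|p(v)\leq\frac CR.
\]
Let $(j,\eta)$ be any translation-invariant pair, taken independent of
$\omega$. By translation invariance, the expected contribution to the
score of $O$ from links inside his cell does not change if it is
averaged over the sites of that cell. In every cell this average is
maximized by $\eta^*$. It follows that
$\E\tilde h_O(\eta^*)\geq\E\tilde h_O(\eta)-2C/R$, and so
\begin{equation}\label{eq:cells}
-\E\tilde h_O(\eta^*)\leq e_*+Ce^{-k}.
\end{equation}

We have $\sigma_{5s}(x)=\eta^*(x)$ provided that $x$ rings in the third
phase, and that every $y\in\Lambda_{2R}(x)$ has $\xi_y\leq s$, has
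$\V_y=\{w_y\}$, and is decoded correctly. The event $F_x$ that one of
these conditions fails has probability at most
$CR^2e^{-6k}\leq Ce^{-4k}$. By symmetry of $j$, translation invariance
and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:install}
\big|\E\tilde h_O(\sigma_{5s})-\E\tilde h_O(\eta^*)\big|
\leq4\,\E[D_O1_{F_O}]\leq Ce^{-2k}.
\end{equation}

It remains to control the fourth phase. The term
$j(O,y)\sigma(O)\sigma(y)$ changes at rings of $O$ and at rings of $y$.
After summing over $y$, the two kinds of changes have the same
expectation, again by symmetry and translation invariance. The sums are
absolutely integrable on bounded time intervals, since $\E D_O<\infty$.
Thus, summing over the rings $\tau$ of $O$ in $(5s,t]$,
\[
e(t)-e(5s)=-2\,\E\sum_\tau
\big(\tilde h_O(\sigma_\tau)-\tilde h_O(\sigma_{\tau-})\big)
\leq-4\,\E Y_t+4\,\E[D_OX].
\]
Here $X$ is the total number of mistakes of $O$, and $Y_t$ counts his
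flips in $(5s,t]$ at rings that are not mistakes. Outside $F_O$ we have
$X=0$. Lemma \ref{lem:vote}, the bound $D_O\leq\ell(w_O)$ and
\eqref{eq:rows} then give $\E[D_OX]\leq Ck^2e^{-2k}$, by the
Cauchy--Schwarz inequality. With \eqref{eq:cells} and
\eqref{eq:install} we obtain
\[
e(t)+4\,\E Y_t\leq e_*+Ce^{-k}\qquad(t\geq5s).
\]
This proves the energy bound. Since $e(t)\geq e_*$, it also shows that
$\E Y_\infty<\infty$. As $X$ is finite, the play fixates.
\end{proof}

\begin{rmk}
Consider the time by which a fraction $1-\delta$ of identical agents
can stop losing, if the energy gap is eventually to be at most
$\epsilon$. By Theorems \ref{thm:main} and \ref{thm:upper}, it is of
exact order $\log(1/\epsilon)$ when agents observe their scores.
Pooling all information does not improve this order. When they observe
only rewards, it lies between $c\log(1/\epsilon)$ and
$C\log^{3/2}(1/\epsilon)$, and we do not know the correct exponent.
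\end{rmk}

\section{Distinct strategies}\label{sec:distinct}
Homogeneity entered the proof of Theorem \ref{thm:main} through
\eqref{eq:lonely}. It also prevents the agents from finishing their
experiments one after another, at times that tend to infinity. Allowing
this changes the answer.

\begin{thm}\label{thm:distinct}
Let the standing assumption hold.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is a well-posed profile of
admissible strategies, each incurring finitely many losses whatever the
others do, under which the play fixates at a ground state with
probability at least $1-\epsilon$.
\item[(ii)] Suppose that a well-posed profile eliminates losses, and
that its rules use the past scores only through their signs. Then with
positive probability no limit point of the play is a ground state.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Number the agents $1,2,\dots$ and put
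$\epsilon_n=\epsilon2^{-n}/5$. Let $g=g(j)$ be the lexicographically
first ground state. It exists and is measurable because the ground
states form a nonempty compact set, defined by countably many
conditions on finitely many spins each. Indeed, a finite word extends
to a ground state if and only if it is compatible with every finite
family of these conditions.

Choose $m_n>n$ so that $n$ is linked to some $n'>m_n$ with probability
at most $\epsilon_n$. Call $n$ and $n'$ \emph{acquainted} if
$n<n'\leq m_n$ or $n'<n\leq m_{n'}$. Each agent has a finite,
deterministic set $\Gamma_n$ of acquaintances. Outside an event of
probability $\sum_n\epsilon_n$, every link joins acquaintances. The
candidates of $n$ are the finitely many rows that link him only to
$\Gamma_n$. They lie in some $W_{k_n}$. All times below are
deterministic.

Agent $n$ tests his candidates against his rewards during $(0,s_n]$,
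and tosses coins until time
$\max\{s_{n'}:n'\in\Gamma_n\cup\{n\}\}$. Thus all his acquaintances
toss coins throughout his test. By Lemma \ref{lem:identify} we can
choose $s_n\geq n$ so that, whenever $w_n$ is a candidate, it is the
only survivor with probability at least $1-\epsilon_n$. When he stops
tossing coins he announces a survivor (any candidate, if there is
none). By Lemma \ref{lem:announce} he can do so with error probability
at most $\epsilon_n$.

By martingale convergence there are $r_n\geq n$ and a
$\{-1,1\}$-valued function $g_n$ of the first $r_n$ rows such that
$\P(g_n\neq g(n))\leq\epsilon_n$. From the start, agent $n$ watches a
ball containing $\Gamma_n$ and the agents $1,\dots,r_n$. After his
announcement he keeps his spin until the agents $1,\dots,r_n$ have
finished theirs. He then plays the value of $g_n$ on the decoded rows.
Choose $t_n$ so that, with probability at least $1-\epsilon_n$, he has
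rung in this phase by time $t_n$. At time
$\max\{t_{n'}:n'\in\Gamma_n\cup\{n\}\}$ he starts voting, from level
$k_n$ and his surviving candidates.

By Lemma \ref{lem:vote} these strategies are admissible and incur
finitely many losses. The profile is well posed because, up to any
given time, all but finitely many agents are tossing coins. With
probability at least $1-5\sum_n\epsilon_n=1-\epsilon$ none of the five
kinds of failure occurs. In that case each $n$ has spin $g(n)$ from
time $t_n$ until he starts voting, and he votes with $\V=\{w_n\}$. If a
voting agent ever flipped, there would be a first such flip. Just
before it, he and all agents linked to him would agree with $g$, so his
score would be nonnegative. This contradicts Lemma \ref{lem:vote}.
Hence the play fixates at $g$.

(ii) Almost surely there are infinitely many traps, and by Lemma
\ref{lem:freeze} each is eventually frozen. Fix an inner site $q$ of
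$K_1$. Take traps at $v_1,v_2$ and an integer $S$ from which both are
frozen. By ergodicity of $(j,\omega)$ under $100\Z^2$, there are two
more traps, at $v_3,v_4$, such that $v_3+q$ and $v_4+q$ do not ring in
$(0,S]$. Put $x_i=v_i+q$ and $b_i=\sigma_S(x_i)$. There are countably
many choices of $S$, the $v_i$ and the $b_i$, so one deterministic
choice works on an event $G$ of positive probability. On $G$, add the
four links
\[
j'(x_i,x_k)=(-1)^{i+k}b_ib_k\qquad(i\in\{1,2\},\quad k\in\{3,4\}).
\]

Along the original play no reward changes. Indeed, $x_3$ and $x_4$ ring
only after time $S$. Then $x_1,x_2$ have spins $b_1,b_2$, and the new
contributions to the fields of $x_3,x_4$ cancel. Up to time $S$ the new
contributions to the fields of $x_1,x_2$ cancel in the same way. After
time $S$ they are at most $2$ in absolute value, while the old fields
have absolute value $439$.

As in the proof of Theorem \ref{thm:main}, the image of $G$ has
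positive probability, and adding the links leaves the play unchanged
for almost every point of $G$. Once all four traps are frozen, the new
links contribute a total of zero to the scores. By Lemma
\ref{lem:moves}(i) we can give each $x_i$ the spin $(-1)^ib_i$ without
changing what the old links contribute to any score. The new links then
contribute a total of $8$. This applies to every limit point of the
play, so none of them is a ground state.
\end{proof}

\end{document}
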